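# A SHORT PROOF OF THE DIMENSION-FREE NOISE THRESHOLD IN MF-ARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field (MF) theory of a two-layer ReLU network starts to learn a $k$-sparse parity once the noise falls below a critical level $\kappa_c$. The main theorem of *Weight Anisotropy in Mean-Field Theory* says that $\kappa_c^2$ scales as $1/\sqrt{dk}$ in ambient dimension $d$, and that automatic relevance determination (ARD) raises this to $1/\sqrt{k}$, given a variance gap between relevant and irrelevant coordinates. Most of its proof is a contraction analysis of the irrelevant coordinates. We show that this analysis can be omitted: the threshold depends only on the relevant precisions, and the gap bounds these because variances are nonnegative. The resulting proof consists of one derivative and one inequality. Two short lemmas then make the dependence on $k$ and on the width explicit.

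## 1 INTRODUCTION

Sparse parities are a standard test of feature learning (FL), since the inputs give no hint of which $k$ of the $d$ coordinates matter. Anonymous (2026), called the *source* below, studies them with MF-ARD, an MF theory in which each input coordinate has its own self-consistent prior precision. Theorem 4.4 of the source states that, under a symmetry-breaking assumption, the critical noise of MF-ARD does not decay with $d$, while that of plain MF does.

The original proof bounds second derivatives of the single-neuron action, splits conditional moments into core and tail, and runs a bootstrap to show that the irrelevant variances are $O(1/d)$. This estimate is then used to bound the relevant variances from *below*. For that purpose it is enough that the irrelevant variances are at least zero. Our **contributions** are:

(i) We **prove the theorem without estimating any irrelevant coordinate** (theorem 4.2a). The argument applies at whichever iteration the gap occurs.

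(ii) We **make the constants uniform** in $d$, $k$ and the width, and cover later iterations (theorem 4.2b).

(iii) We **justify the equal-weights direction** by Hölder's inequality (lemma 3.2). The same lemma shows that the theorem requires $k=1$ or $k$ even, since for other $k$ there is no transition.

## 2 BACKGROUND

### 2.1 RELATED WORK

ARD is due to MacKay (1996) and was developed by Tipping (2001). Rubin et al. (2024) describe FL as a phase transition of a single-neuron action. MF-ARD, and its removal of the dependence on $d$, appear in Göring et al. (2025) and in the source. We know of no shorter proof than the one in Appendix D of the source, and Table 1 compares it with ours. The reduction to a ray, the onset equation and the use of monotonicity in the order parameter all come from that appendix. We rederive them and assume none of its lemmas.

Lemma 3.2 combines the integral formula for $|z|$ used by Haagerup (1981) with Hölder's inequality across coordinates, as in Ball (1986). The size of the equal-weights correlation is known through the Fourier coefficients of majority (O'Donnell, 2014; Shoshani & Shamir, 2025). Lemma 4.1 is a bounded-perturbation comparison in the style of Holley & Stroock (1987).

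| Step | Source | Here |
|---|---|---|
| Upper bound on relevant precisions | Curvature, tails and bootstrap (D.8–D.12) | Variances are nonnegative |
| Onset | Explicit roots and Taylor expansion (D.6, D.7, D.13) | Sign of one derivative |
| Optimal direction | Informal symmetry argument (D.4) | Hölder's inequality |

Table 1: The steps of the two proofs.

### 2.2 MF AND MF-ARD SETUP

We use the setting of the source: infinite data and a single target mode. The input $\boldsymbol x$ is uniform on $\{\pm1\}^d$, the target is $\chi_S(\boldsymbol x)=\prod_{j\in S}x_j$ with $1\le|S|=k<d$, and $\phi(z)=\max(z,0)$. The width is $N\ge1$, the output scaling is $N^{-\gamma}$ with $\gamma\geq 0$, the noise is $\kappa>0$, and $\sigma_a,\sigma_w,\alpha_0>0$ are fixed prior parameters. Put

$$J(\boldsymbol w)=\mathbb E_{\boldsymbol x}[\phi(\boldsymbol w^\top\boldsymbol x)\chi_S(\boldsymbol x)],\qquad \Sigma(\boldsymbol w)=\mathbb E_{\boldsymbol x}[\phi(\boldsymbol w^\top\boldsymbol x)^2]=\tfrac12\|\boldsymbol w\|^2 .$$

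The last equality follows from the symmetry $\boldsymbol x\mapsto-\boldsymbol x$. Given precisions $\rho_j>0$ and a feature coefficient $m$, a neuron $(\boldsymbol w,a)$ has action

$$\frac{a^2}{2\sigma_a^2}+\frac12\sum_j\rho_jw_j^2+\frac{a^2\Sigma}{2\kappa^2N^{2\gamma}}-\frac{a(1-m)J}{\kappa^2N^\gamma},$$

and self-consistency requires $m=N^{1-\gamma}\langle aJ\rangle$. Let $\tau=\kappa^2N^{2\gamma}/\sigma_a^2$ and $H=J^2/(\tau+\Sigma)$. By Cauchy–Schwarz, $0\le H\le1$. The Gaussian integral over $a$ leaves $p(\boldsymbol w)\propto e^{-U(\boldsymbol w)}$ and the following equations.

> **Fixed point (FP) equations**
>
> $$2U=\sum_j\rho_jw_j^2+\ln\Big(1+\frac{\Sigma}{\tau}\Big)-\frac{(1-m)^2}{\kappa^2}H,\qquad m=N(1-m)\langle H\rangle. \tag{1}$$
>
> **Plain MF** has $\rho_j=d/\sigma_w^2$. **MF-ARD** updates the precisions from the moments $v_j^t=\langle w_j^2\rangle$ at outer iteration $t$:
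>
> $$\frac1{\rho_j^{t+1}}=\frac\theta d+(1-\theta)v_j^t,\qquad \theta=\frac{\alpha_0}{\alpha_0+N/2}. \tag{2}$$

Equation (2) is the reciprocal of the precision update in the source's eq. (13). Note that $1-\theta\ge1/(1+2\alpha_0)$.

**Definition: critical noise.** As in sections D.5 and D.6 of the source, we hold $\boldsymbol\rho$ fixed and take the FP equation in saddle-point form:

$$m=N(1-m)H(\boldsymbol w^*),\qquad \boldsymbol w^*\text{ minimises }U\text{ on }\{\alpha\mathbf 1_S:\alpha\ge0\}. \tag{3}$$

The critical noise $\kappa_c$ is the supremum of those $\kappa$ for which (3) has a solution $m\in(0,1]$.

## 3 THEORY I: THE ONSET OF FEATURE LEARNING

### 3.1 THE THRESHOLD DEPENDS ONLY ON THE RELEVANT PRECISIONS

We keep the source's notation:

$$C=\sum_{j\in S}\rho_j,\qquad D_k=J(\mathbf 1_S),\qquad R_k=\frac{2D_k^2}{k},\qquad \Lambda_k=\frac{|D_k|\sigma_a}{N^\gamma}.$$

The last three quantities do not depend on $d$.

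**Theorem 3.1.** *Suppose $D_k\ne0$. Then (3) has exactly one solution in $[0,1]$, and it is positive if and only if*

$$\frac{C\kappa^4}{\Lambda_k^2}+\frac{\kappa^2}{R_k}<1. \tag{4}$$

*In particular,*

$$\tfrac12\min\Big\{\frac{\Lambda_k}{\sqrt C},R_k\Big\}\le\kappa_c^2\le\min\Big\{\frac{\Lambda_k}{\sqrt C},R_k\Big\}. \tag{5}$$

*Proof.* See section A.1. □

Equality in (4) gives exactly the threshold in the source's eqs. (95) and (137).

### 3.2 THE EQUAL-WEIGHTS DIRECTION

**Lemma 3.2.** *If $k\ge3$ is odd, then $J\equiv0$. If $k=1$ or $k$ is even, then $D_k\neq0$, $|D_k|=\Theta(k^{-1/2})$, and*

$$|J(\boldsymbol w)|\le|D_k|\,\|\boldsymbol w_S\|/\sqrt k\qquad\text{for all }\boldsymbol w\in\mathbb R^d. \tag{6}$$

*Proof.* See section A.3. □

**Interpretation.** In plain MF, and by symmetry at every ARD iteration from an isotropic start, $\rho_j$ is constant on $S$. Replacing $\boldsymbol w$ by $(\|\boldsymbol w_S\|/\sqrt k)\mathbf 1_S$ then increases neither $\sum_j\rho_jw_j^2$ nor $\Sigma$, and by (6) it does not decrease $J^2$. Hence $\boldsymbol w^*$ minimises $U$ over all of $\mathbb R^d$.

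## 4 THEORY II: HOW ARD REMOVES THE DIMENSION

### 4.1 THE VARIANCE GAP

The source's hypothesis is its eq. (102). We write $\varepsilon$ for its constant $c\varepsilon_0$.

**Assumption ($\varepsilon$-symmetry breaking).** For some outer iteration $t_0$ and some $\varepsilon>0$ independent of $d$,

$$\min_{j\in S}v_j^{t_0}-\max_{j\notin S}v_j^{t_0}\ge\varepsilon. \tag{7}$$

**Intuition.** By (7), every relevant variance is at least $\varepsilon$. By (2), every relevant precision is then $O(1)$, and (5) turns this into a threshold that does not decay with $d$.

### 4.2 ONE ARD STEP

The next lemma is needed only for uniform constants and later iterations.

**Lemma 4.1.** *Let $|m|\le1$ and $\kappa\ge\kappa_0>0$, and put $K=e^{2/\kappa_0^2}$. There is an increasing function $\psi:(0,\infty)\to(0,\infty)$, depending only on $\kappa_0$ and $\sigma_a$, such that for all $\boldsymbol\rho$ and $j$,*

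$$\psi(1/\rho_j)\le\langle w_j^2\rangle\le K/\rho_j .$$

*Proof.* See section A.4. □

### 4.3 THE MAIN THEOREM

**Theorem 4.2.** *Suppose $D_k\ne0$, that is, $k=1$ or $k$ is even, and assume (7).*

*(a) Fix $k$ and $N$, and compute the ARD precisions from $v^{t_0}$. Then, with constants independent of $d$ and $t_0$,*

$$\kappa_c^2=\begin{cases}\Theta\big(\sqrt{1/(dk)}\big)&\text{(plain MF)},\\[2pt] \Theta\big(\sqrt{1/k}\big)&\text{(MF-ARD)}.\end{cases} \tag{8}$$

*(b) Suppose the iteration starts from $1/\rho_j^0\le V$ and runs with $|m|\le1$ at noise at least $\kappa_0$. Compute the ARD precisions from $v^t$ for any fixed $t\ge t_0$. Then $C=\Theta(k)$ for MF-ARD, and for $k=O(N^\gamma)$,*

$$\kappa_c^2=\begin{cases}\Theta\big(\Lambda_k/\sqrt{dk}\big)&\text{(plain MF)},\\[2pt] \Theta\big(\Lambda_k/\sqrt{k}\big)&\text{(MF-ARD)}.\end{cases} \tag{9}$$

*For unrestricted $k$, the same holds with each rate replaced by its minimum with $R_k$. For given $\varepsilon,t,V,\kappa_0$, all constants are independent of $d$, $k$ and $N$.*

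*Proof.* See section A.2 for (a) and section A.5 for (b). □

Part (a) is Theorem 4.4 of the source, whose proof likewise absorbs $\Lambda_k$ into the $\Theta$. We do not need its condition $t_0=O(1)$. Part (b) gives the finer rates that appear in the last step of that proof.

## 5 RESULTS ON SHARPNESS

The qualifications in theorem 4.2 are forced by the model.

**Odd $k\ge3$ must be excluded.** Here $J\equiv0$, so $m=0$ at every noise level. The source leaves this restriction implicit: its prefactor $\Lambda_k$ vanishes for these $k$.

**The constants in (8) must depend on $k$.** By (5) and lemma 3.2, $\kappa_c^2\le R_k=\Theta(k^{-2})$ whatever the precisions are. The rate $k^{-1/2}$ therefore cannot hold with an absolute constant. Part (b) gives the full dependence on $k$.

**The gap is a hypothesis.** The source's main text phrases (7) as an existence statement, while its appendix assumes it. We follow the appendix, and this is necessary. Lemma 4.1 and (2) give

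$$\frac1{\rho_j^{t+1}}\le\frac\theta d+\frac{(1-\theta)K}{\rho_j^t},\qquad\text{hence}\qquad\frac1{\rho_j^t}\le K^t\max\Big\{\frac1d,\frac1{\rho_j^0}\Big\}. \tag{10}$$

From the start $\rho_j^0=d/\sigma_w^2$ at fixed noise, we get $v_j^t=O(K^{t+1}/d)$, so (7) requires $t_0=\Omega(\log d)$. Part (a) allows such $t_0$.

**The constants in (b) must depend on $t$.** Start from $\rho_j^0=1$ on $S$ and $\rho_j^0=d$ elsewhere. By lemma 4.1, the gap at $t_0=0$ is at least $\psi(1)-K/d$, so (7) holds for large $d$. If $\kappa_0$ is so large that $(1-\theta)K<1$, the first inequality in (10) gives $\limsup_t1/\rho_j^t=O(1/d)$. Thus a gap at one iteration need not persist forever. Part (a) applies at every iteration, and every fixed point, where it does hold.

## 6 DISCUSSION

The onset of FL sees the prior only through $C=\sum_{j\in S}\rho_j$. Plain MF fixes $C$ at $dk/\sigma_w^2$, while one ARD update after symmetry breaking reduces it to $O(k)$. This accounts for the whole separation, whether or not the irrelevant variances contract.

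**Limitations.** As in the source, $\kappa_c$ is an infinite-data, saddle-point threshold at given precisions, and the ARD statement is conditional on (7). We make no claim about concentration of the posterior near its mode, or about sample complexity.

## A PROOFS

Sections A.1 and A.2 prove the source's theorem whenever $D_k\neq0$. Sections A.3–A.5 identify these $k$ and prove the refinements.

### A.1 PROOF OF THEOREM 3.1

Parametrise the ray $\boldsymbol w=\alpha\mathbf 1_S$ by $s=\Sigma/\tau=k\alpha^2/(2\tau)\ge0$. Since $J=\alpha D_k$,

$$H=\frac{R_ks}{1+s},\qquad 2U=\frac{2C\tau}{k}s+\ln(1+s)-\frac{(1-m)^2}{\kappa^2}\,\frac{R_ks}{1+s}.$$

Differentiating gives

$$\frac{2\kappa^2(1+s)^2}{R_k}\,\frac{dU}{ds}=\frac{C\kappa^4}{\Lambda_k^2}(1+s)^2+\frac{\kappa^2}{R_k}(1+s)-(1-m)^2. \tag{11}$$

The right side increases strictly to infinity in $s$. So $U$ has a unique minimiser $s(m)$, which is the root of (11) if (11) is negative at $s=0$, and is $0$ otherwise. It is continuous and nonincreasing in $m\in[0,1]$. Equation (3) becomes

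$$m=NR_k(1-m)\frac{s(m)}{1+s(m)}.$$

Its right side is continuous, nonincreasing, and zero at $m=1$. There is therefore exactly one solution, and it is positive if and only if $s(0)>0$. By (11) at $s=m=0$, this is condition (4).

Finally, let $M=\min\{\Lambda_k/\sqrt C,R_k\}$. The left side of (4) increases with $\kappa$. It is at most $3/4$ at $\kappa^2=M/2$ and at least $1$ at $\kappa^2=M$. This proves (5). □

### A.2 PROOF OF THEOREM 4.2(a)

*Plain MF.* Here $C=dk/\sigma_w^2$. By (5), $\kappa_c^2$ is within a factor $2$ of $\min\{\sigma_w\Lambda_k/\sqrt{dk},R_k\}$, which is $\Theta(\sqrt{1/(dk)})$.

*MF-ARD.* Second moments are nonnegative, so (7) gives $v_j^{t_0}\ge\varepsilon$ for $j\in S$. By (2),

$$1/\rho_j^{t_0+1}\ge\varepsilon':=\varepsilon/(1+2\alpha_0)\qquad(j\in S). \tag{12}$$

Thus $C\le k/\varepsilon'$, and (5) yields

$$\tfrac12\min\big\{\Lambda_k\sqrt{\varepsilon'/k},\,R_k\big\}\le\kappa_c^2\le R_k .$$

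Both bounds are positive and independent of $d$ and $t_0$, which proves (8). □

### A.3 PROOF OF LEMMA 3.2

Write $\phi(z)=(z+|z|)/2$. For odd $k$, the function $|\boldsymbol w^\top\boldsymbol x|\chi_S(\boldsymbol x)$ is odd in $\boldsymbol x$, so $J=\frac12\mathbb E[(\boldsymbol w^\top\boldsymbol x)\chi_S]$. This equals $w_j/2$ if $S=\{j\}$ and vanishes if $k\ge3$, which settles the odd case.

For even $k$, only $|z|/2$ contributes. Insert $|z|=\frac2\pi\int_0^\infty(1-\cos uz)\,u^{-2}du$. Since $\mathbb E\chi_S=0$ and $\mathbb E[e^{iu\boldsymbol w^\top\boldsymbol x}\chi_S]$ factorises over coordinates,

$$J(\boldsymbol w)=-\frac{(-1)^{k/2}}{\pi}\int_0^\infty\prod_{j\in S}\sin(uw_j)\prod_{j\notin S}\cos(uw_j)\,\frac{du}{u^2}.$$

In particular $|D_k|=\frac1\pi\int_0^\infty u^{-2}\sin^ku\,du>0$. Bound the cosines by $1$ in absolute value and apply Hölder's inequality for the measure $du/(\pi u^2)$:

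$$|J(\boldsymbol w)|\le\prod_{j\in S}\Big(\int_0^\infty\frac{\sin^k(uw_j)}{\pi u^2}\,du\Big)^{1/k}=|D_k|\prod_{j\in S}|w_j|^{1/k}\le|D_k|\frac{\|\boldsymbol w_S\|}{\sqrt k}.$$

The last step is the AM–GM inequality. Finally, the identity $\sum_{n\in\mathbb Z}(u+n\pi)^{-2}=\sin^{-2}u$ and Wallis' integral give

$$|D_k|=\frac1{2\pi}\int_0^\pi\sin^{k-2}u\,du=2^{1-k}\binom{k-2}{k/2-1}=\Theta(k^{-1/2}).\qquad\square$$

### A.4 PROOF OF LEMMA 4.1

Condition on the other coordinates $\boldsymbol w_{-j}$, and let $u\sim\mathcal N(0,1/\rho_j)$. By (1), the density of $w_j$ relative to the law of $u$ is proportional to $fe^h$, where

$$f(u)=\Big(1+\frac{u^2}{2\tau+\|\boldsymbol w_{-j}\|^2}\Big)^{-1/2},\qquad h=\frac{(1-m)^2H}{2\kappa^2}\in[0,\ln K].$$

Hence $\langle w_j^2\mid\boldsymbol w_{-j}\rangle$ is within a factor $K$ of $\mathbb E[u^2f]/\mathbb E[f]$.

As $f$ decreases in $u^2$, Chebyshev's association inequality gives $\mathbb E[u^2f]\le\mathbb E[u^2]\,\mathbb E[f]$. This proves the upper bound.

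As $\tau\ge\tau_0:=\kappa_0^2/\sigma_a^2$, we also have $(1+u^2/(2\tau_0))^{-1/2}\le f\le1$. This proves the lower bound, with

$$\psi(q)=\frac1K\,\mathbb E_{z\sim\mathcal N(0,1)}\Bigg[\frac{qz^2}{\sqrt{1+qz^2/(2\tau_0)}}\Bigg],$$

which is positive and increasing in $q$. Neither bound depends on $\boldsymbol w_{-j}$, so both survive averaging. □

### A.5 PROOF OF THEOREM 4.2(b)

Fix $j\in S$ and write $q_r=1/\rho_j^r$. By (10), $q_{t+1}\le K^{t+1}\max\{1,V\}$. By (12), (2) and lemma 4.1,

$$q_{t_0+1}\ge\varepsilon',\qquad q_{r+1}\ge\frac{\psi(q_r)}{1+2\alpha_0}.$$

Since $\psi$ is positive and increasing, $t-t_0$ applications of the second inequality bound $q_{t+1}$ below by a positive constant. None of these bounds involves $d$, $k$ or $N$, so $C=\Theta(k)$ for MF-ARD. For plain MF, $C=dk/\sigma_w^2$.

Substituting into (5) gives the statement for unrestricted $k$. By lemma 3.2,

$$\frac{\Lambda_k/\sqrt k}{R_k}=\frac{\sigma_a\sqrt k}{2N^\gamma|D_k|}=\Theta\Big(\frac{k}{N^\gamma}\Big).$$

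For $k=O(N^\gamma)$, both $\Lambda_k/\sqrt k$ and $\Lambda_k/\sqrt{dk}$ are therefore $O(R_k)$, and (9) follows. □
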